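# A SHORT PROOF OF THE MATCHING THEOREM FOR GROUP FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matched Demographic Parity (MDP) is the infimum of the average score gap between paired individuals, taken over all maps that transport one sensitive group onto the other. The main theorem on MDP places it between the Wasserstein and total variation measures of strong demographic parity. We give an elementary proof of this theorem. The idea is to write each individual's input into the trailing digits of that individual's score, and then to pair individuals of equal rank. The result is a matching function given by one formula, so no existence theorem from optimal transport is needed. The argument also shows that MDP equals the Wasserstein measure, gives the best constant in the total variation bound, and requires only that one group be atomless.

## 1 INTRODUCTION

A model satisfies strong demographic parity when its scores have nearly the same distribution in two sensitive groups. This condition does not say which individuals are treated alike. The paper *Fairness Through Matching for Better Group Fairness* (Anonymous, n.d.) supplies that link. Its Proposition 2.1 says that every group-fair model admits a matching of the two groups under which partners receive similar scores, and that any model with such a matching is group-fair. We call this result the *matching theorem*. It is the first main contribution of that paper and the basis of its learning algorithm. The later version by Kim et al. (2025) presents the two directions as Theorems 3.3 and 3.7.

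The difficult direction is to produce the matching. It is natural to pair individuals whose scores have the same rank. However, many individuals may share a score, so a rank does not identify a partner. The original proof treats the continuous parts of the score distributions, their common atoms, and the remaining mass separately. It applies Brenier's theorem on each piece and glues the resulting maps.

We remove the ties instead. After an arbitrarily small change, a score determines its owner, and pairing by rank works directly.

**Main contributions**

1. We prove the matching theorem at full strength, using only digit expansions, the quantile transform and Fubini's theorem.
2. The same proof gives an exact formula for MDP and the optimal constant, under a weaker assumption.
3. We show by an example that the infimum defining MDP need not be attained, so some approximation is unavoidable.

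### 1.1 Related works and backgrounds

**Matching by rank** Quantile matching is the classical solution of the one-dimensional transport problem, and our cost calculation is the usual one (see Vallender, 1974). It has been applied to fair prediction by Jiang et al. (2020) and Chzhen et al. (2020), among others. The closest construction to ours is Proposition 3.5 of Kim et al. (2025), which matches by rank two finite samples of equal size without ties. Breaking ties by position is familiar from the theory of rearrangements (Ryff, 1970). Interleaving digits goes back to Cantor, and appending an identifier to a sorting key is folklore.

**Transport maps and couplings** For an atomless source and a continuous cost, optimizing over maps gives the same value as optimizing over couplings (Ambrosio, 2003; Pratelli, 2007). Lacker (2018, Proposition 2.7) gives a short proof of the related density theorem. Our formula for MDP can also be derived from this theory, and we do not claim it as a new fact about optimal transport. Our contribution is the direct proof, which uses none of these results.

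### 1.2 Preliminaries

**Notations** For $s\in\{0,1\}$, put $s'=1-s$. The input $\mathbf X$ of group $s$ has distribution $\mathcal P_s$ on a Borel set $\mathcal X_s\subset\mathbb R^d$, with expectation $\mathbb E_s$. Let $\mathcal F$ be a class of real-valued models, and write $f_s=f(\cdot,s)$ for $f\in\mathcal F$. Functions are taken to be Borel. Replacing a Lebesgue measurable model by a Borel version changes none of the quantities below when the $\mathcal P_s$ have densities.

**Fairness measures** As in Anonymous (n.d.), the Wasserstein and total variation measures are the integral probability metrics

$$
\Delta\mathrm{WDP}(f)=\sup_{u\ 1\text{-Lipschitz}}\big|\mathbb E_0u(f_0(\mathbf X))-\mathbb E_1u(f_1(\mathbf X))\big|,
$$

$$
\Delta\mathrm{TVDP}(f)=\sup_{v:\mathbb R\to[0,1]}\big|\mathbb E_0v(f_0(\mathbf X))-\mathbb E_1v(f_1(\mathbf X))\big|.
$$

For any fairness measure $\Delta$, let $\mathcal F^\Delta(\delta)=\{f\in\mathcal F:\Delta(f)\le\delta\}$.

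## 2 THE MATCHING THEOREM

A **matching function** from group $s$ is a map $\mathbf T:\mathcal X_s\to\mathcal X_{s'}$ with $\mathbf T_\#\mathcal P_s=\mathcal P_{s'}$. Let $\mathcal T_{s,0}$ be the set of these maps. With the convention $\inf\emptyset=\infty$, define

$$
\Delta\mathrm{MDP}(f)=\inf_{s\in\{0,1\}}\ \inf_{\mathbf T\in\mathcal T_{s,0}}\mathbb E_s\big|f_s(\mathbf X)-f_{s'}(\mathbf T(\mathbf X))\big|.
$$

The assumptions of the original theorem are as follows. The common bound $B$ is the one fixed in Section B.1 of Anonymous (n.d.).

- (C1) There is $B>0$ such that every $f\in\mathcal F$ takes values in $[-B,B]$.
- (C2) Both $\mathcal P_0$ and $\mathcal P_1$ are absolutely continuous.

**Theorem 2.1** (Matching theorem; Anonymous, n.d., Proposition 2.1). *Assume (C1) and (C2). There is a constant $C>0$ such that, for every $\delta\ge0$,*

$$
\mathcal F^{\Delta\mathrm{TVDP}}(C\delta)\subset\mathcal F^{\Delta\mathrm{MDP}}(\delta)\subset\mathcal F^{\Delta\mathrm{WDP}}(\delta).
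$$

We prove the following stronger statement in Section B.1 of the Appendix.

**Theorem 2.2** (Exact value of MDP). *Assume (C1), and suppose that at least one of $\mathcal P_0,\mathcal P_1$ gives mass zero to every point. Then every $f\in\mathcal F$ satisfies*

$$
\Delta\mathrm{MDP}(f)=\Delta\mathrm{WDP}(f)\le 2B\,\Delta\mathrm{TVDP}(f).
$$

Theorem 2.1 follows at once with $C=1/(2B)$, and its second inclusion is an equality. The factor $2B$ cannot be lowered: the model $f_0\equiv B$, $f_1\equiv-B$ has $\Delta\mathrm{MDP}(f)=2B$ and $\Delta\mathrm{TVDP}(f)=1$.

## 3 MATCHING THROUGH TIE-BREAKING

Section 3.1 shows what ties can do. Section 3.2 gives the construction, and Section 3.3 compares it with earlier arguments.

### 3.1 An example of a fair model without an exact matching

Let $\mathcal P_0=\mathcal P_1=\mathrm{Unif}(-1,1)$, and set

$$
f_1(x)=\begin{cases}x,&x\le0,\\ 1-|2x-1|,&x>0,\end{cases}
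\qquad f_0(x)=-f_1(-x).
$$

Both scores are uniform on $(-1,1)$, so the model is perfectly fair. Yet each score in $(0,1)$ belongs to one individual of group 0 and to two individuals of group 1. A map can select only one of the two. Negative scores cause the same problem in the other direction. Such two-to-one obstructions are standard in rearrangement theory.

**Proposition 3.1** (Non-attainment). *For this model, there are no $s\in\{0,1\}$ and $\mathbf T\in\mathcal T_{s,0}$ with $f_{s'}\circ\mathbf T=f_s$ almost everywhere.*

The proof is in Section B.2 of the Appendix. This proposition is not used to prove Theorem 2.2.

### 3.2 The construction

All three fairness measures are symmetric in the groups, so we may assume that $\mathcal P_0$ is atomless. Interleaving digits (Lemma A.1) gives an encoder $h:\mathbb R^d\to[0,1)$ and a decoder $r:\mathbb R\to\mathbb R^d$ such that $r(m+h(\mathbf x))=\mathbf x$ for every integer $m$. Fix $\epsilon>0$.

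**(STEP 1) Break the ties.** Round the score down and append the code of the individual:

$$
g_s(\mathbf x)=\epsilon\big(\lfloor f_s(\mathbf x)/\epsilon\rfloor+h(\mathbf x)\big).
$$

The new score is close to the old one, and the individual can be read from it:

$$
|g_s(\mathbf x)-f_s(\mathbf x)|<\epsilon,\qquad r\big(g_s(\mathbf x)/\epsilon\big)=\mathbf x. \tag{1}
$$

**(STEP 2) Match equal ranks.** Let $G_s$ be the distribution function of $g_s(\mathbf X)$ under $\mathcal P_s$, and let $Q_1$ be the quantile function of $G_1$. Set

$$
\mathbf T_\epsilon(\mathbf x)=r\Big(Q_1\big(G_0(g_0(\mathbf x))\big)\big/\epsilon\Big). \tag{2}
$$

In words, we compute the rank of $\mathbf x$ in group 0, look up the score of that rank in group 1, and read off its owner. Section B.1 verifies that $\mathbf T_\epsilon$ is a matching function whose average score gap is at most $\Delta\mathrm{WDP}(f)+4\epsilon$.

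### 3.3 Closely related approaches

**The original proof** Lemma B.2 of Anonymous (n.d.) removes the jumps from the two distribution functions, divides the continuous parts into bins, and trims corresponding bins to equal mass. It makes a second construction for common atoms and a third for the remainder. Every piece needs its own transport map. Formula (2) treats continuous, discrete and mixed score distributions alike, with no masses to balance and no maps to glue.

**The route through couplings** One can instead take an optimal coupling of the scores, lift it to the inputs, and approximate it by maps on the cells of a partition, as in Lacker (2018). Each cell then calls on the theorem that an atomless measure can be transported to any target of equal mass. That theorem is usually proved by reduction to the real line (see Peyré, 2025, Proposition 2.16). Our construction performs such a reduction once, explicitly. Without the term $\lfloor f_s/\epsilon\rfloor$, it would show only that some matching function exists. Adding this one term makes the matching nearly optimal.

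**The later version** Theorem 3.3 of Kim et al. (2025) considers $[0,1]$-valued models with $\Delta\mathrm{TVDP}(f)\le\delta$ and asserts the existence of a matching with average gap at most $2\delta$. For $\delta>0$, the map $\mathbf T_{\delta/4}$ is such a matching, because Theorem 2.2 applied to $f-1/2$ gives $\Delta\mathrm{WDP}(f)\le\delta$.

At $\delta=0$ an exact matching need not exist, by Proposition 3.1 with $f$ rescaled to $(f+1)/2$. This also affects Proposition 3.1 of Kim et al. (2025) and the case $\delta=0$ of Lemma B.2 of Anonymous (n.d.). Theorem 2.1 itself holds at $\delta=0$, since it concerns an infimum.

## 4 CONCLUDING REMARKS

Once ties are broken, the matching theorem reduces to pairing two real random variables by rank. The map (2) is typically very irregular and need not pair similar inputs, so it is a tool for the proof rather than for training. Since unrestricted MDP equals Wasserstein parity, any further control that matching offers over subsets or individuals must come from restricting the matching functions, as the Fairness Through Matching algorithm does. The separate guarantees for that algorithm are not treated here.

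## REFERENCES

Luigi Ambrosio. Lecture notes on optimal transport problems. In *Mathematical Aspects of Evolving Interfaces*, Lecture Notes in Mathematics 1812, pp. 1–52. Springer, 2003.

Anonymous. Fairness through matching for better group fairness. Manuscript under double-blind review, n.d.

Evgenii Chzhen, Christophe Denis, Mohamed Hebiri, Luca Oneto, and Massimiliano Pontil. Fair regression with Wasserstein barycenters. In *Advances in Neural Information Processing Systems*, volume 33, pp. 7321–7331, 2020.

Ray Jiang, Aldo Pacchiano, Tom Stepleton, Heinrich Jiang, and Silvia Chiappa. Wasserstein fair classification. In *Uncertainty in Artificial Intelligence*, PMLR 115, pp. 862–872, 2020.

Kunwoong Kim, Insung Kong, Jongjin Lee, Minwoo Chae, Sangchul Park, and Yongdai Kim. Fairness through matching. arXiv:2501.02793, 2025.

Daniel Lacker. Dense sets of joint distributions appearing in filtration enlargements, stochastic control, and causal optimal transport. arXiv:1805.03185, 2018. Later revised with Mathias Beiglböck as *Denseness of adapted processes among causal couplings*; our numbering follows the single-author version.

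Gabriel Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

Aldo Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 43(1):1–13, 2007.

John V. Ryff. Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications*, 31:449–458, 1970.

S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18(4):784–786, 1974.

## A THEORETICAL TOOLS

We use two textbook facts and include their proofs.

**Lemma A.1** (Interleaving digits). *There are Borel maps $h:\mathbb R^d\to[0,1)$ and $r:\mathbb R\to\mathbb R^d$ such that $r(m+h(\mathbf x))=\mathbf x$ for all $m\in\mathbb Z$ and $\mathbf x\in\mathbb R^d$.*

*Proof.* Let $\sigma:\mathbb R\to(0,1)$ be the logistic function. Define $h(\mathbf x)$ by placing the $k$-th binary digit $\lfloor2^k\sigma(x_j)\rfloor\bmod2$ of $\sigma(x_j)$ in decimal position $(k-1)d+j$, for $k\ge1$ and $1\le j\le d$. Only the digits 0 and 1 occur, so the Borel function $a_n(z)=\lfloor10^nz\rfloor\bmod10$ recovers the $n$-th digit from $z=m+h(\mathbf x)$. Take

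$$
r_j(z)=\sigma^{-1}\Big(\sum_{k\ge1}2^{-k}a_{(k-1)d+j}(z)\Big),
$$

with $\sigma^{-1}$ extended by zero outside $(0,1)$. □

**Lemma A.2** (Quantile transform). *Let $Z$ have distribution function $G$, and put $Q(p)=\inf\{t:G(t)\ge p\}$ for $0<p<1$. Then $Q(p)\le t$ if and only if $p\le G(t)$. In particular, $Q(U)$ has the law of $Z$ when $U$ is uniform on $(0,1)$. If $G$ is continuous, then $G(Z)$ is uniform.*

*Proof.* The equivalence holds because $G$ is nondecreasing and right-continuous. It gives $\Pr(Q(U)\le t)=G(t)$. If $G$ is continuous, then $G(Q(p))=p$, so $G(Z)$ has the law of $G(Q(U))=U$. □

## B PROOFS OF MAIN THEOREMS

### B.1 Proof of Theorem 2.2

**1. Two direct bounds.** Let $u$ be 1-Lipschitz. For either $s$ and any $\mathbf T\in\mathcal T_{s,0}$,

$$
\big|\mathbb E_su(f_s(\mathbf X))-\mathbb E_{s'}u(f_{s'}(\mathbf X))\big|
=\big|\mathbb E_s\big[u(f_s(\mathbf X))-u(f_{s'}(\mathbf T(\mathbf X)))\big]\big|
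\le\mathbb E_s\big|f_s(\mathbf X)-f_{s'}(\mathbf T(\mathbf X))\big|.
$$

Hence $\Delta\mathrm{WDP}(f)\le\Delta\mathrm{MDP}(f)$. Also, $(u-\min_{[-B,B]}u)/(2B)$ maps $[-B,B]$ into $[0,1]$, so $\Delta\mathrm{WDP}(f)\le2B\,\Delta\mathrm{TVDP}(f)$.

It remains to prove $\Delta\mathrm{MDP}(f)\le\Delta\mathrm{WDP}(f)$. We use the notation of Section 3.2.

**2. The map $\mathbf T_\epsilon$ is a matching function.** Let $\mathbf X\sim\mathcal P_0$ and $\mathbf X'\sim\mathcal P_1$, and put

$$
Z_0=g_0(\mathbf X),\qquad U=G_0(Z_0),\qquad Z_1=Q_1(U).
$$

By (1), $g_0$ is injective. Since $\mathcal P_0$ is atomless, $G_0$ is therefore continuous. By Lemma A.2, $U$ is uniform and $Z_1$ has the law of $g_1(\mathbf X')$. Using (1) again,

$$
\big(\mathbf T_\epsilon(\mathbf X),Z_1\big)=\big(r(Z_1/\epsilon),Z_1\big)\overset{d}{=}\big(\mathbf X',g_1(\mathbf X')\big).
$$

Thus $\mathbf T_\epsilon(\mathbf X)\sim\mathcal P_1$, and $Z_1=g_1(\mathbf T_\epsilon(\mathbf X))$ almost surely. On the null set where (2) is undefined or falls outside $\mathcal X_1$, let $\mathbf T_\epsilon$ take any fixed value in $\mathcal X_1$.

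**3. Its average score gap.** Define

$$
D(t)=\mathbb I(Z_0\le t)-\mathbb I(Z_1\le t),\qquad w(t)=\operatorname{sign}\big(G_0(t)-G_1(t)\big),\qquad u(z)=\int_0^zw(t)\,dt.
$$

The function $u$ is 1-Lipschitz. For each $t$, the event $\{Z_0\le t\}$ is contained in $\{U\le G_0(t)\}$ and has the same probability. Also, $Z_1\le t$ exactly when $U\le G_1(t)$. So almost surely $D(t)=\mathbb I(U\le G_0(t))-\mathbb I(U\le G_1(t))$, which gives $|D(t)|=w(t)D(t)$. Since $Z_0$ and $Z_1$ are bounded, Fubini's theorem yields

$$
\mathbb E|Z_0-Z_1|=\mathbb E\int_{\mathbb R}|D(t)|\,dt=\mathbb E\int_{\mathbb R}w(t)D(t)\,dt=\mathbb Eu(Z_1)-\mathbb Eu(Z_0).
$$

Finally, $|g_s-f_s|<\epsilon$ gives both of the first two inequalities in

$$
\begin{aligned}
\mathbb E\big|f_0(\mathbf X)-f_1(\mathbf T_\epsilon(\mathbf X))\big|
&\le\mathbb E|Z_0-Z_1|+2\epsilon\\
&=\mathbb Eu(g_1(\mathbf X'))-\mathbb Eu(g_0(\mathbf X))+2\epsilon\\
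&\le\mathbb Eu(f_1(\mathbf X'))-\mathbb Eu(f_0(\mathbf X))+4\epsilon\\
&\le\Delta\mathrm{WDP}(f)+4\epsilon.
\end{aligned}
$$

The left side is at least $\Delta\mathrm{MDP}(f)$, and $\epsilon>0$ was arbitrary. □

### B.2 Proof of Proposition 3.1

Suppose first that $\mathbf T\in\mathcal T_{0,0}$ and $f_1\circ\mathbf T=f_0$ almost everywhere. Then $\mathbf T$ preserves Lebesgue measure $\lambda$ on $(-1,1)$. Put $A=\{x\in(0,1):\mathbf T(x)=x/2\}$.

For almost every $x$ with $\mathbf T(x)\in(0,1/2)$, we have $f_0(x)=2\mathbf T(x)>0$. This forces $x>0$ and $x=2\mathbf T(x)$. Hence, for every Borel set $E\subset(0,1)$, the sets $\mathbf T^{-1}(E/2)$ and $A\cap E$ agree up to a null set. It follows that

$$
\lambda(E)/2=\lambda(A\cap E).
$$

The choice $E=(0,1)$ gives $\lambda(A)=1/2$, while $E=A$ gives $\lambda(A)=0$. This is a contradiction.

If instead $\mathbf T\in\mathcal T_{1,0}$ and $f_0\circ\mathbf T=f_1$ almost everywhere, then $x\mapsto-\mathbf T(-x)$ is a map of the kind just excluded. □
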